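# On the Strong Monotonicity of Primal-Dual Dynamics under an Arbitrarily Small Change of the Riemannian Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient map of a convex program's Lagrangian is monotone, but not strongly monotone. Bansode et al. proposed to remove this defect by changing the Riemannian metric. This paper determines when that is possible. If a constraint is active at the optimum, no continuous metric makes the map strongly monotone while keeping the state space convex. The picture changes once the metric may be discontinuous at a single point.

For a $C^1$ monotone variational inequality on a polyhedron, a suitable metric, uniformly equivalent to the Euclidean one and smooth away from the solution, exists on every ball around the solution if and only if a local error bound holds there. The metric can be a rank-one perturbation of the Euclidean metric of any small size $\varepsilon$, and the projected dynamics then contracts at a rate of order $\varepsilon$. This covers linear programs with a unique primal-dual solution, matrix games with a unique equilibrium, and strongly convex programs whose active constraint gradients are independent. For a strongly convex objective with bounded Hessian and linear inequalities of full row rank, one metric works on the whole state space.

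These constructions use the location of the solution. For unconstrained affine problems a formula that does not use it is given. The linear maps, monotone or not, that become strongly monotone in some metric of this kind, not necessarily close to the Euclidean one, are also classified.

## 1 Introduction

The primal-dual dynamics of Arrow, Hurwicz and Uzawa [1] descends a Lagrangian in the primal variable and ascends it in the multiplier. Its asymptotic stability for strictly convex objectives is well understood [2, 3]. Exponential rates are harder to obtain, because the Lagrangian is linear in the multiplier. Qu and Li [4] proved global exponential stability for linear equalities and, with an augmented Lagrangian, for linear inequalities. A semi-global result for nonlinear constraints appears in [5], and contraction estimates appear in [6, 7]. In these works the quadratic form that certifies convergence differs from the metric that defines the gradient.

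Bansode, Chinde, Wagh, Pasumarthy and Singh [8] aimed at more: a single Riemannian metric that defines the gradient and the projection, and in which the gradient of the unmodified Lagrangian is strongly monotone. Contraction of the projected dynamics would follow at once. They proposed a constant metric for linear inequalities and left nonlinear constraints open.

Related work transforms particular problems into monotone ones [9], or assumes that a favorable geometry is given [10, 11]. The effect of the metric on local stability in games is studied in [12]. The closest structural result is that of Boumal, Criscitiello and Rebjock [13]: a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^N$ is geodesically convex in some complete metric. It concerns unconstrained gradients of functions, and the new metric need not be close to the old one.

### 1.1 Motivation and contribution

A constant metric $R$ cannot achieve the aim of [8], because
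$$\langle R^{-1}G(z)-R^{-1}G(z'),\,z-z'\rangle_R=(G(z)-G(z'))^T(z-z').$$
The matrix inequality in [8] gives strong monotonicity of $R^{-1}G$ in the Euclidean inner product, which is not the one used for the projection. The question therefore remained open. This paper answers it as follows.

- If a constraint is active, a metric with the desired properties must be discontinuous at the saddle point (Proposition 2.4).
- For monotone variational inequalities on polyhedra, a metric with this one singularity exists on bounded sets exactly when a local error bound holds. It can be arbitrarily close to the Euclidean metric (Theorem 3.4). The operator is not perturbed, and neither strong convexity nor strict complementarity is assumed.
- For strongly convex objectives with bounded Hessian and linear inequalities of full row rank, the metric exists globally, and the projected dynamics is globally exponentially stable (Theorem 3.6).
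- Without monotonicity, a map $z\mapsto Mz$ can be made strongly monotone exactly when $\det M>0$ and $M$ is nonsymmetric or positive definite (Theorem 4.2).

### 1.2 Notations and preliminaries

The Euclidean norm is $|\cdot|$, and $|v|_R^2=v^TRv$. The tangent and normal cones of a convex set $\Omega$ are $T_\Omega(z)$ and $N_\Omega(z)$. The polar of a cone $\mathcal C$ is $\mathcal C^\circ$. A vector field $\beta$ is identified with the one-form $\beta^Tdz$, so that $d\beta(v,v')=v'^TD\beta\,v-v^TD\beta\,v'$. The Lie derivative is $\mathcal L$. The letter $C$ denotes constants that may change from line to line.

For a metric $R$ and a map $G$, put $G_R=R^{-1}G$. The formula for the Christoffel symbols gives
$$\langle\nabla_vG_R,v\rangle_R=v^TDG\,v+\tfrac12(\partial_{G_R}R)(v,v)-(\partial_vR)(v,G_R).\tag{1}$$
This quantity equals $\frac12(\mathcal L_{G_R}R)(v,v)$. For $v=\dot\gamma$ it is the derivative of $G(\gamma)^T\dot\gamma$ along a geodesic $\gamma$. For $G=\nabla\phi$ it is the Riemannian Hessian of $\phi$.

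The projected dynamics on a closed convex set $\Omega$ is
$$R(z)\dot z\in-G(z)-N_\Omega(z).\tag{2}$$
Equivalently, $\dot z$ is the $R$-projection of $-G_R$ onto $T_\Omega(z)$. This coordinate-free form is the small-step limit of the dynamics in [8], and it is the form studied here.

**Proposition 1.1** (Local existence, [14, Sections 4–5]). *If $R$ is smooth and $G$ is $C^1$ near $z_0\in\Omega$, then (2) has a Lipschitz solution from $z_0$ on some time interval.*

## 2 Saddle-point problems, variational inequalities and conical metrics

### 2.1 The variational inequality

**Assumption 1.** The polyhedron $\Omega=\{z\in\mathbb R^N:a_i^Tz\le c_i,\ 1\le i\le k\}$, $k\ge0$, has nonempty interior. The map $G$ is $C^1$ near $\Omega$, and $z^*\in\Omega$ satisfies $G(z^*)^T(z-z^*)\ge0$ for all $z\in\Omega$.

**Assumption 2.** The map $G$ is monotone on $\Omega$.

The main example is the program $\min\{f(x):g(x)\le0\}$ with convex $C^2$ data and a Karush–Kuhn–Tucker point $z^*$. Here
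$$z=(x,\lambda),\qquad\Omega=\mathbb R^n\times\mathbb R^m_{\ge0},\qquad G(z)=\big(\nabla f(x)+Dg(x)^T\lambda,\ -g(x)\big).\tag{3}$$

Translate the coordinates so that $z^*=0$, and put
$$G^*=G(0),\quad M=DG(0),\quad S(z)=\tfrac12\big(DG(z)+DG(z)^T\big),\quad T=T_\Omega(0).$$
The critical cone is $\mathcal C=T\cap(G^*)^\perp$, and its span is $E=\mathcal C-\mathcal C$. Since $T$ is polyhedral, $\mathcal C^\circ=T^\circ+\mathbb RG^*$. For $0<\rho\le\infty$ let $D_\rho=\{z\in\Omega:|z|\le\rho\}$.

**Definition 2.1.** A *conical metric* is a Riemannian metric $R$ that is smooth on a neighborhood of $D_\rho$ with $0$ removed, and whose eigenvalues lie between two positive constants. It *monotonizes* $G$ on $D_\rho$ with modulus $\nu>0$ if:

- **(M1)** Every point of $D_\rho\setminus\{0\}$ has a neighborhood in which the short geodesic between any two points of $D_\rho$ lies in $D_\rho$.
- **(M2)** $\langle\nabla_vG_R,v\rangle_R\ge\nu|v|_R^2$ on $D_\rho\setminus\{0\}$ for all $v$.

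The value of $R(0)$ plays no role. Condition (M1) holds at a point if $D_\rho$ is described nearby by inequalities $\phi_j\le0$, and each $\phi_j$ has a positive semidefinite Riemannian Hessian at the nearby points where $\phi_j>0$. Indeed, a convex function on an interval cannot be positive inside and zero at both ends.

### 2.2 Stability analysis

This subsection and the next use only Assumption 1. Suppose that $R$ monotonizes $G$ on $D_\rho$. Let $d_R$ be the infimum of the $R$-lengths of curves in $D_\rho$. It is equivalent to the Euclidean distance, so shortest curves exist. They meet $0$ at most once, and by (M1) they are geodesics elsewhere.

**Lemma 2.2.** *Let $\gamma:[0,1]\to D_\rho$ be a shortest curve of constant speed $d>0$, and put $\Phi(t)=\int_0^tG(\gamma)^T\dot\gamma$. Then $\Phi(t)-\frac12\nu d^2t^2$ is convex. If $\gamma(0)=0$, then $\Phi'(0+)\ge0$.*

*Proof.* Away from $0$, (M2) gives $\Phi''\ge\nu d^2$. If $\gamma(t_0)=0$, then
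$$\Phi(t)-\Phi(t_0)=G^{*T}\gamma(t)+O(|t-t_0|^2)\ge-C|t-t_0|^2.$$
Hence $\Phi'(t_0-)\le0\le\Phi'(t_0+)$. ∎

**Proposition 2.3.** *Two solutions of (2) satisfy*
$$d_R(z(t),z'(t))\le e^{-\nu t}d_R(z(0),z'(0))$$
*as long as they stay in $D_\rho$. Moreover, there is $\kappa$ such that on $D_\rho$*
$$|z|\le\kappa\,\operatorname{dist}\big(0,\,G(z)+N_\Omega(z)\big).\tag{4}$$

*Proof.* Let $\gamma$ be a shortest curve from $z(t)$ to $z'(t)\ne z(t)$. If neither end is $0$, the first variation formula gives, for almost every such $t$ and suitable normal vectors $n,n'$,
$$\tfrac{d}{dt}\tfrac12d_R^2\le(G(z)+n)^T\dot\gamma(0)-(G(z')+n')^T\dot\gamma(1)\le\Phi'(0)-\Phi'(1)\le-\nu d_R^2.$$
The second inequality holds because $\gamma$ lies in $\Omega$. At almost every time with $z(t)=0$ one has $\dot z(t)=0$. The bound is then $-\Phi'(1)$, which is at most $-\nu d_R^2$ by Lemma 2.2. This proves the first claim.

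For a shortest curve from $0$ to $z$ and any $n\in N_\Omega(z)$, Lemma 2.2 gives $(G(z)+n)^T\dot\gamma(1)\ge\nu d^2$. Both $d$ and $|\dot\gamma(1)|$ are comparable to $|z|$, which proves (4). ∎

### 2.3 Two necessary conditions

**Proposition 2.4.** *Suppose that $R$ monotonizes $G$ on $D_\rho$ and that $R(z)\to R_0$ as $z\to0$. Then $v^TMv\ge\nu\,v^TR_0v$ for all $v\in E$. In particular, no such metric exists for (3) if some constraint is active at the optimum.*

*Proof.* Write $v=y_1-y_0$ with $y_0,y_1\in\mathcal C$. For small $s>0$ let $\gamma_s$ be a constant-speed shortest curve from $sy_0$ to $sy_1$. Its length is $s|v|_{R_0}+o(s)$.

The curves $\gamma_s/s$ are uniformly Lipschitz, and every limit joins $y_0$ to $y_1$ with $R_0$-speed at most $|v|_{R_0}$. So they converge uniformly to $y_0+tv$, and their derivatives converge weakly. Therefore
$$\Phi(t)=G^{*T}\gamma_s(t)+s^2\big(t\,v^TMy_0+\tfrac12t^2\,v^TMv\big)+o(s^2).$$
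The first term is nonnegative and vanishes at $t=1$. By Lemma 2.2,
$$\tfrac14\nu s^2|v|_{R_0}^2+o(s^2)\le\Phi(1)-2\Phi(\tfrac12)\le\tfrac14s^2\,v^TMv+o(s^2).$$
If constraint $i$ of (3) is active, the coordinate vector $v$ of $\lambda_i$ lies in $\mathcal C$ and has $v^TMv=0$. ∎

The second condition says that the linearized problem has only the zero solution:
$$y\in\mathcal C,\quad y^TMy=0,\quad-My\in\mathcal C^\circ\quad\Longrightarrow\quad y=0.\tag{5}$$
Its link with (4) is the known criterion for strong metric subregularity [15]. The direction needed here is short.

**Lemma 2.5.** *Condition (5) holds if (4) holds near $0$. It also holds if $G$ is affine and $0$ is the only solution.*

*Proof.* Let $y$ satisfy the premises of (5), and write $-My=n+tG^*$ with $n\in T^\circ$. Then $n^Ty=0$. For small $s>0$ the vector $n_s=sn-(1-st)G^*$ lies in $T^\circ\cap y^\perp$, hence in $N_\Omega(sy)$. Moreover $G(sy)+n_s=o(s)$, and this vector is zero if $G$ is affine. Either hypothesis forces $y=0$. ∎

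## 3 Projected primal-dual dynamics in a conical metric

Assumptions 1 and 2 hold throughout this section, so $S(z)\succeq0$ on $\Omega$. At $z\ne0$ write
$$r=|z|,\qquad e=z/r,\qquad \beta_e=\beta^Te,\qquad v=v_e\,e+u\ \text{ with }u\perp e.$$

The metric has two ingredients. A radial term adds positivity wherever $G(z)^Tz>0$. A smaller angular term bends the rays on which $G(z)^Tz=0$.

### 3.1 Strongly monotone gradient

The first lemma shows that these rays are governed by the linearization, even far from the solution. Put $\mathcal C_0=\mathcal C\cap\ker S(0)$.

**Lemma 3.1.** *If $z\in\Omega$ and $G(z)^Tz=0$, then $z\in\mathcal C_0$ and $G(z)-G^*-Mz\in T^\circ\cap z^\perp$.*

*Proof.* The numbers $G^{*T}z$ and $(G(z)-G^*)^Tz$ are nonnegative, so both vanish. For $y\in T$ and small $s>0$, monotonicity gives
$$0\le(G(z)-G(sy))^T(z-sy)=-s\big[(G(z)-G^*)^Ty+z^TMy\big]+o(s).$$
Thus $G(z)-G^*+M^Tz\in T^\circ$. Taking $y=z$ gives $z^TMz\le0$. Hence $S(0)z=0$ and $M^Tz=-Mz$, and the claims follow. ∎

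Call a smooth field $w$ on $\mathbb R^N\setminus\{0\}$ *angular* if $w^Tz=0$ and $w(sz)=w(z)$ for $s>0$. The one-form $\varpi=w^Tdz/r$ is then invariant under dilations and annihilates $z$. So the two-form $W=r^2d\varpi$ is bounded, and $W(e,\cdot)=0$. Define
$$\Delta(\beta)=w^T\beta-|W(\cdot,\beta)|.$$
This quantity depends continuously on $(e,\beta)$ and is superadditive in $\beta$.

**Lemma 3.2.** *If (5) holds, there are an angular field $w$ and $c_0>0$ such that*

1. *$\Delta(\beta)\ge c_0\,\beta_e|w|^2$ whenever $\beta\in\mathcal C^\circ$ and $\beta_e\ge0$;*
2. *$\Delta(Me)\ge\frac14$ whenever $e\in\mathcal C_0$.*

*Proof.* If $\mathcal C_0=\{0\}$, take $w=0$. Otherwise let $\Pi$ be the orthogonal projection onto $E$. Put $y=\Pi z$, $S_E=\Pi S(0)\Pi$ and $X(y)=\Pi My$.

*Step 1: a separating vector.* The cone $\Pi\mathcal C^\circ=\mathcal C^\circ\cap E$ is pointed, because $\mathcal C$ spans $E$. By (5), it meets the polyhedral cone $-X(\mathcal C_0)$ only at $0$. Separate a compact convex base of the first cone strictly from the second. This gives $p\in E$ and $c>0$ with
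$$p^T\beta\ge c|\Pi\beta|\quad(\beta\in\mathcal C^\circ),\qquad p^TMy\ge0\quad(y\in\mathcal C_0).\tag{6}$$
If $\Pi\mathcal C^\circ=\{0\}$, take $p=0$. After scaling, $|p|\le\frac18$.

*Step 2: a one-form on $E$.* By (5), $X\ne0$ on $\mathcal C_0\setminus\{0\}$. Where $X\neq0$, the form $\theta=X^Tdy/|X|^2$ satisfies $\theta(X)=1$. Cartan's formula gives
$$d\theta(X,\cdot)=\mathcal L_X\theta=\frac{2(S_EX)^Tdy-2(X^TS_EX)\,\theta}{|X|^2}.$$
Choose a dilation-invariant cutoff $\chi_0$ on $E\setminus\{0\}$ that equals $1$ near $\mathcal C_0\setminus\{0\}$ and is supported in $\{X\ne0\}$. Set
$$\theta_1=\chi_0\Big(\theta-\frac{y^TS_Ey}{|X|^2}\,d\log|y|\Big)+K_1\,d\Big(\frac{y^TS_EX}{|y|^2}\Big).$$
The last term is a normalized version of the cross term used in hypocoercivity [16] and in [4].

The form $\theta_1$ is invariant under dilations and annihilates $y$. The function $y^TS_Ey$ vanishes to second order on $\mathcal C_0$. So at unit vectors of $\mathcal C_0$, and for $K_1$ large,
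$$\theta_1(X)-|d\theta_1(X,\cdot)|\ge1+K_1X^TS_EX-C\sqrt{X^TS_EX}\ge\tfrac12.\tag{7}$$
Pull $\theta_1$ back by $\Pi$ to the set $\{y\ne0\}\subset\mathbb R^N$.

*Step 3: extension to $\mathbb R^N$.* Let $P$ be the Euclidean projection onto $\mathcal C$, and put
$$\sigma(z)=|Pz|-p^Tz,\qquad\varphi=\sigma/r.$$
The function $\sigma$ depends only on $y$, and $\varphi\ge\frac78$ on $\mathcal C\setminus\{0\}$. Where $\varphi\ge\frac13$ one has $|y|\ge|Pz|\ge r/6$ and $\nabla\sigma=Pz/|Pz|-p$. There, for $\beta\in\mathcal C^\circ$ with $\beta_e\ge0$, (6) gives
$$-r\,d\varphi(\beta)=\varphi\beta_e-\beta^T\nabla\sigma\ge\tfrac13\beta_e+c|\Pi\beta|.\tag{8}$$
Also $r|d\varphi(\beta)|\le C(\beta_e+|\Pi\beta|)$.

Choose smooth $\chi_1,\chi_2:\mathbb R\to[0,1]$, where $\chi_2$ rises from $0$ to $1$ on $[\frac13,\frac12]$ and $\chi_1$ does so on $[\frac12,\frac34]$. Define $w$ by
$$\varpi=\chi_1(\varphi)\,\theta_1-K_2\,\chi_2(\varphi)\,d\varphi.$$
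The second term is closed. The first changes $\Delta(\beta)$ by at most $C\chi_2(\varphi)(\beta_e+|\Pi\beta|)$, because $\theta_1$ and $d\theta_1$ act only on $\Pi\beta$. For $K_2$ large, (8) yields $\Delta(\beta)\ge\chi_2(\varphi)\beta_e$. Since $|w|\le C\chi_2(\varphi)$, claim 1 follows.

For $e\in\mathcal C_0$ one has $-r\,d\varphi(Me)=p^TMe\ge0$. So (7) gives $\Delta(Me)\ge\frac12$.

*Step 4: smoothing.* Mollify $\sigma$ on the unit sphere of $E$ and extend it homogeneously as a function of $y$. The approximations converge uniformly on that sphere, and their gradients converge uniformly on $\{|Py|\ge|y|/6\}$. The gradients lie in $E$, so (8) persists with $c/2$ in place of $c$. One $K_2$ therefore serves for all close approximations. A sufficiently close one retains $\Delta(Me)\ge\frac14$. ∎

Fix this $w$, and let $\psi(r)=1+r/(1+r)$. For small $\eta>0$ and $0<\delta\le\frac1{18}$, define
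$$\zeta=\psi(r)\,e+\eta w,\qquad R=I-\delta\,\zeta\zeta^T.\tag{9}$$
For small $\eta$ one has $|\zeta|\le3$, so $\tau=(1-\delta|\zeta|^2)^{-1}\in[1,2]$. For $\eta=0$, this is the metric induced on a convex spacelike graph in Minkowski space.

Since $R^{-1}\beta=\beta+\delta\tau(\zeta^T\beta)\zeta$, formula (1) becomes
$$\langle\nabla_vG_R,v\rangle_R=v^TS(z)v+\delta\,B_{G(z)}(v),\tag{10}$$
where
$$B_\beta(v)=\tau(\zeta^T\beta)H(v)+(\zeta^Tv)\,d\zeta(v,\beta),\qquad H(v)=v^TD\zeta\,v+\delta(\zeta^Tv)\,d\zeta(v,\zeta).\tag{11}$$
The form $B_\beta$ is linear in $\beta$, and $\delta B_a$ is the Riemannian Hessian of $z\mapsto a^Tz$. Put
$$h(v)=\psi|u|^2+r\psi'v_e^2,\qquad Q_\beta(v)=(w^T\beta)\big(\tau h(v)+\psi v_e^2\big)+\psi v_eW(u,\beta).$$
If $\Delta(\beta)\ge0$, then $Q_\beta(v)\ge\Delta(\beta)|v|^2$.

**Lemma 3.3.** *Uniformly in $z\ne0$ and $\delta$,*
$$rB_\beta(v)=\tau\psi\beta_e\,h(v)+\eta Q_\beta(v)+O\big(\eta|\beta_e|+\eta^2|\beta|\big)|v|^2.\tag{12}$$
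*If $\eta$ is small enough, then for all $\beta\in\mathcal C^\circ$ with $\beta_e\ge0$,*
$$rB_\beta(v)\ge\tfrac12\beta_e\,h(v).\tag{13}$$

*Proof.* Write $\beta_w=w^T\beta$. Since $d\zeta=\eta\,d(r\varpi)$,
$$r\,d\zeta(v,\beta)=\eta\big[v_e\beta_w-\beta_e\,w^Tu+W(u,\beta)\big].\tag{14}$$
Put $t=\eta|w||v_e|$. The identities $Dw\,e=0$ and $r\,e^TDw\,u=-w^Tu$ give
$$r\,v^TD\zeta\,v=h(v)+O(\eta|u|^2+t|u|).$$
By (14), $r\,d\zeta(v,\zeta)=O\big(\eta|w|(t+|u|)\big)$. Hence
$$rH(v)=h(v)+O(\eta|u|^2+t|u|+t^2).\tag{15}$$
Substituting (14) and (15) into (11) proves (12).

For (13), Lemma 3.2 gives $|W(\cdot,\beta)|\le\beta_w$ and $\beta_e|w|^2\le\beta_w/c_0$. For small $\eta$, (15) gives $rH\ge\frac78h-Ct^2$. So the first term of $rB_\beta$ is at least
$$\tfrac78(\psi\beta_e+\eta\beta_w)\,h-C\eta^2\beta_wv_e^2.$$
By (14), the second term is at least
$$\eta\psi\beta_w\big(v_e^2-|v_e||u|\big)-C\beta_e\,t|u|-C\eta^2\big(\beta_w|v|^2+\beta_e|u|^2\big).$$
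Here $C\beta_e t|u|\le\frac18\beta_e|u|^2+C'\eta^2\beta_wv_e^2$. Adding the two bounds gives
$$rB_\beta(v)\ge\tfrac12\beta_eh+\eta\beta_w\big(\tfrac38-C\eta\big)|v|^2,$$
which proves (13). ∎

Inequality (13) has no error term. This is needed because it is applied to $G^*$ and to the constraint normals, which do not become small near the solution.

**Theorem 3.4.** *Under Assumptions 1 and 2, the following are equivalent.*

- **(a)** *The error bound (4) holds for $z\in\Omega$ near the solution.*
- **(b)** *Condition (5) holds.*
- **(c)** *For every finite $\rho$ there is $c>0$ such that, for every $\varepsilon\in(0,\frac12]$, some conical metric $R=I-\xi\xi^T$ with $|\xi|^2\le\varepsilon$ monotonizes $G$ on $D_\rho$ with modulus $c\varepsilon$.*
- **(d)** *Some conical metric monotonizes $G$ on some $D_\rho$.*

*Proof.* Clearly (c) implies (d). Proposition 2.3 shows that (d) implies (a), and Lemma 2.5 that (a) implies (b). Assume (b), and use (9) with $\delta=\varepsilon/9$.

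*Strong monotonicity.* The claim is that for all small $\eta$, all $\delta\le\frac1{18}$, all $z\in D_\rho\setminus\{0\}$ and all unit $v$,
$$v^TS(z)v+B_{G(z)}(v)\ge\eta/8.\tag{16}$$
Since $S\succeq0$, (10) then gives (M2) with $\nu=\delta\eta/8$.

Let $\beta=(G(z)-G^*)/r$. This vector is bounded, and $\beta_e\ge0$ by monotonicity. Also $G^*\in\mathcal C^\circ$ and $G^*_e\ge0$. Apply (13) to $G^*$ and (12) to $\beta$ in the identity $B_G=B_{G^*}+rB_\beta$. The left side of (16) is then at least
$$\mathcal P+\eta Q_\beta(v)-C(\eta\beta_e+\eta^2),\qquad\mathcal P=v^TS(z)v+\Big(\frac{G^*_e}{2r}+\beta_e\Big)h(v)\ge0.\tag{17}$$

Suppose that (16) fails along a sequence with $\eta\to0$. Then $\mathcal P\to0$. Pass to a subsequence on which $z,e,v,\beta$ converge, and keep these letters for the limits. The ratio $h(v)/r$ is bounded below by a positive constant for $r\le\rho$. So $G^*_e=0$ and $e\in\mathcal C$. There are two cases.

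- If $z\ne0$, then $h(v)>0$, so $\beta_e=0$. Lemma 3.1 gives $e\in\mathcal C_0$ and $\beta=Me+n$ with $n\in T^\circ\cap e^\perp$.
- If $z=0$, then $\beta=Me$, $\beta_e|u|^2=0$ and $v^TS(0)v=0$. Either $u\ne0$ or $v=\pm e$, and both give $\beta_e=e^TS(0)e=0$. The same conclusion holds with $n=0$.

By Lemma 3.2, $\Delta(\beta)\ge\Delta(Me)+\Delta(n)\ge\frac14$. So the lower bound in (17), divided by $\eta$, has lower limit at least $\frac14$. This contradiction proves (16).

*Convexity.* If $c_i=0$, then $a_i\in\mathcal C^\circ$, and (13) gives $B_{a_i}\succeq0$ wherever $a_i^Tz\ge0$. If $c_i>0$, the first term of (12) with $\beta=a_i$ is uniformly positive definite on the compact set $\{a_i^Tz=c_i,\ r\le\rho\}$. So $B_{a_i}\succ0$ there for small $\eta$. Finally, by (12) the Hessian of $r^2/2$ is $|v|^2+\delta rB_e(v)\ge(1-C\eta)|v|^2$. The criterion after Definition 2.1 gives (M1). ∎

### 3.2 Exponential stability

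**Corollary 3.5.** *For the metric in Theorem 3.4(c), solutions of (2) that start in $D_{\rho/2}$ exist for all $t\ge0$ and satisfy*
$$|z(t)-z'(t)|\le(1-\varepsilon)^{-1/2}e^{-c\varepsilon t}\,|z(0)-z'(0)|.\tag{18}$$
*Such a metric exists in each of the following cases.*

1. *The map $G$ is affine and monotone, and the solution is unique. This includes linear and convex quadratic programs with a unique primal-dual solution, and zero-sum matrix games with a unique equilibrium.*
2. *The problem is (3) with possibly nonlinear convex constraints, $\nabla^2f(x^*)\succ0$, and linearly independent active constraint gradients.*

*Proof.* One has $\sqrt{1-\varepsilon}\,|z-z'|\le d_R(z,z')\le|z-z'|$. By Proposition 2.3 a trajectory from $D_{\rho/2}$ stays in $D_{\rho/\sqrt2}$, and (18) holds. Its speed is bounded, so Proposition 1.1 continues it for all time unless it reaches $0$, where it rests.

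Case 1 follows from Lemma 2.5. For games, work in the affine hull of the strategy sets.

In case 2, let $y=(y_x,y_\lambda)$ satisfy the premises of (5). Then $y^TMy=0$ gives $y_x=0$. Since $\mathcal C\supset\mathbb R^n\times\{0\}$, one has $Dg(x^*)^Ty_\lambda=0$. The vector $y_\lambda$ is supported on the active constraints, so it is zero. ∎

**Remark 1.** The order $\varepsilon$ of the rate cannot be improved in general. If $G(z)=Mz$ on $\mathbb R^N$ with $M$ skew, and $(1-\varepsilon)I\preceq R\preceq I$, then $\frac d{dt}|z|\ge-2\varepsilon\|M\||z|$.

**Remark 2.** For bounded $\Omega$ the result is global. For unbounded $\Omega$ the restriction to finite $\rho$ cannot simply be dropped. The map $G(x,\lambda)=(x,1)$ on $\mathbb R\times\mathbb R_{\ge0}$ satisfies (4) locally but not globally.

For the programs considered in [8], with bounded Hessian, the restriction can be removed.

**Theorem 3.6.** *In (3), let $\mu I\preceq\nabla^2f\preceq\ell I$ with $\mu>0$, and let $g(x)=Ax-b$ with $A$ of full row rank. There is $c>0$ such that, for every $\varepsilon\in(0,\frac12]$, some conical metric $R=I-\xi\xi^T$ with $|\xi|^2\le\varepsilon$ monotonizes $G$ on all of $\Omega$ with modulus $c\varepsilon$. Estimate (18) then holds for all initial points. In particular, the saddle point is globally exponentially stable.*

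*Proof.* A saddle point exists, and (5) holds as in Corollary 3.5. Let $(x,\lambda)$ denote deviations from it, and write $e=(e_x,e_\lambda)$. For $\beta=(G(z)-G^*)/r$ one has, uniformly in $z$,
$$\beta=(A^Te_\lambda,0)+O(|e_x|),\qquad\mu|e_x|^2\le\beta_e\le\ell|e_x|^2,\qquad v^TS(z)v\ge\mu|v_x|^2.\tag{19}$$

*A correction at infinity.* Define the angular field
$$w_1=K\,r\,\nabla\Big(\frac{x^TA^T\lambda}{r^2}-(1+\|A\|)\frac{\mathbf 1^T\lambda}{r}\Big).$$
Its two-form is zero. The normal $a_i$ is minus the coordinate vector of $\lambda_i$, and direct differentiation gives
$$w_1^Ta_i\ge K\ \text{ if }a_i^Te=0,\qquad w_1^T(A^Te_\lambda,0)=K|A^Te_\lambda|^2\ \text{ if }e_x=0.\tag{20}$$
Fix $K$ so large that, for the field $w+w_1$, the quantity $\Delta$ is at least $1$ on both families of vectors in (20). For $r_1>0$ put $\chi(r)=r/(r_1+r)$, and replace $w$ in (9) by $w+\chi w_1$. Note that $0\le r\chi'\le\chi\le r/r_1$.

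Formula (14) now holds with $w+(\chi+r\chi')w_1$ in place of $w$, and with the same $W$. Also $rH=h+O(\eta)|v|^2$. So (12) holds with $Q_\beta$ replaced by
$$\widetilde Q_\beta=Q_\beta+(w_1^T\beta)\big[\tau\chi h+\psi(\chi+r\chi')v_e^2\big].$$
The correction changes $\zeta$ and $rD\zeta$ by $O(\eta\chi)$. It therefore changes $B_{G^*}$ by at most $C\eta/r_1$ on unit vectors, with $C$ independent of $r_1$. Fix $r_1\ge16C$. Then (17) holds on $\Omega\setminus\{0\}$ with $\widetilde Q_\beta-\frac1{16}$ in place of $Q_\beta$.

*Strong monotonicity.* Suppose that (16) fails along a sequence with $\eta\to0$. Then $\mathcal P\to0$, and (19) gives $v_x\to0$ and $|e_x||u|\to0$. Along any subsequence with $u\to0$, the vector $v$ approaches $\pm e$. Hence $e_x\to0$ in all cases, and $\beta_e\to0$.

On a bounded subsequence, the proof of Theorem 3.4 gives $\liminf Q_\beta\ge\frac14$. The added term has nonnegative lower limit by (19) and (20). If instead $r\to\infty$, then $\chi\to1$ and $r\chi'\to0$, and the choice of $K$ gives $\liminf\widetilde Q_\beta\ge1$. Since $\frac14-\frac1{16}>\frac18$, both cases are contradictory.

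*Convexity.* Suppose that $c_i=0$, $a_i^Tz=0$ and $z\ne0$. Put
$$b_1=(w+\chi w_1)^Ta_i,\qquad b_2=\big(w+(\chi+r\chi')w_1\big)^Ta_i.$$
Lemma 3.2 and (20) give $0<b_1\le b_2\le2b_1$ and $|W(\cdot,a_i)|\le b_1$. Therefore
$$rB_{a_i}(v)=\eta\tau b_1\,rH(v)+\eta(\zeta^Tv)\big(b_2v_e+W(u,a_i)\big)\ge\eta b_1\big(\tfrac12-C\eta\big)|v|^2.$$

Suppose next that $a_i^Tz=c_i>0$. Then $a_i^Te\to0$ as $r\to\infty$. So there is $r_2$, independent of small $\eta$, such that for $r\ge r_2$ one has $\widetilde Q_{a_i}\ge\frac12|v|^2$ and the error in (12) is at most $\frac14\eta|v|^2$. For $r\le r_2$ the first term of (12) dominates when $\eta$ is small.

Thus $B_{a_i}\succ0$ on every facet away from $0$, which gives (M1). Estimate (18) follows as before. ∎

## 4 Explicit results for affine problems

### 4.1 A metric that does not use the solution

The metric has to be singular at the saddle point, but the residual can locate this point implicitly. The direction $M^TG$ below is the one used in consensus optimization [17].

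**Proposition 4.1.** *Let $\Omega=\mathbb R^N$ and $G(z)=Mz+b$, with $M$ invertible and $M+M^T\succeq0$. For small $\eta>0$, and then all small $\delta>0$, the metric*
$$R=I-\delta\,\zeta\zeta^T,\qquad\zeta=\frac{(M^T+\eta I)\,G(z)}{|G(z)|},$$
*monotonizes $G$ on $\mathbb R^N$.*

*Proof.* Formulas (10) and (11) hold for any field $\zeta$. Put
$$\hat G=G/|G|,\qquad s=\hat G^TS\hat G,\qquad q=Mv-(\hat G^TMv)\hat G.$$
Then $D\hat G\,v=q/|G|$, and the one-form $M^T\hat G=\nabla|G|$ is closed. For unit $v$ this gives
$$B_G(v)=s|q|^2+\eta J+O(\eta^2+\delta),$$
$$J=|q|^2+s\,v^Tq+(\hat G^TMv)\big(s\,\hat G^Tv-v^TM\hat G\big).$$

Suppose that $v^TSv+s|q|^2=0$. Then $Sv=0$, so $-v^TM\hat G=\hat G^TMv$. Either $s=0$, or $q=0$. In the latter case $Mv$ is a nonzero multiple of $\hat G$, so $\hat G^Tv=0$. Both cases give $J=|Mv|^2>0$.

By compactness in $(\hat G,v)$, there is $c>0$ with $v^TSv+s|q|^2+\eta J\ge c\eta$ for small $\eta$. Now (10) gives (M2), and (M1) is trivial. ∎

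For example, the Lagrangian $x\lambda$ has $G=(\lambda,-x)$, and its Euclidean dynamics moves on circles. In the metric above, every trajectory satisfies
$$\frac d{dt}|z|=-\frac{\delta\eta}{1-\delta(1+\eta^2)}\,|z|.$$

### 4.2 Maps that are not monotone

If the metric need not be close to the Euclidean one, monotonicity can be dropped.

**Theorem 4.2.** *Some conical metric monotonizes $G(z)=Mz$ on $\mathbb R^N$ if and only if $\det M>0$ and $M$ is either nonsymmetric or positive definite.*

*Proof. Necessity.* By (4), $M$ is invertible. By Proposition 2.3, the maps $z(0)\mapsto z(0)-z(t)$, $t>0$, have no zero on the unit sphere. After normalization they join $G_R$ to the identity; this is the classical index argument [18]. Since $G_R$ is homotopic to $G$, it follows that $\det M>0$. If $M$ is symmetric, Lemma 2.2 applied from $0$ to $z\ne0$ gives $\frac12z^TMz=\Phi(1)>0$.

*Sufficiency, algebraic part.* Call $M$ *good* if some matrix $F$, with spectrum in the open right half-plane, satisfies $F^TM+M^TF\succ0$. This property is invariant under congruence. A block lower triangular matrix with two good diagonal blocks is good: take $F=\operatorname{diag}(F_1,tF_2)$ with small $t>0$.

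Positive definite matrices are good. For nonsymmetric $M$ with $\det M>0$, use induction on $N$, in the spirit of [19]. If $N=2$, let $J_0$ be rotation by a right angle and put $F=M^{-T}(I+tJ_0)$. Then $\det F>0$, and $\operatorname{tr}F>0$ for a suitable real $t$, because $M$ is nonsymmetric.

If $N\ge3$, choose a subspace $V$ as follows.

- If $v^TMv>0$ for some $v$, let $V$ be a generic line near $v$.
- Otherwise $\det(-M)>0$, so $N$ is even and at least $4$. Let $V$ be a generic plane. The restriction of $M$ to $V$ is nonsymmetric with semidefinite symmetric part, so it has positive determinant.

In both cases the restriction to $V$ is good and has positive determinant. The complement $V'=\{v':v^TMv'=0\text{ for all }v\in V\}$ is a generic subspace of dimension at least $2$, so the restriction to $V'$ is nonsymmetric. On $V\oplus V'$ the matrix is block lower triangular, so this restriction also has positive determinant. The induction is complete.

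*Sufficiency, geometric part.* By Lyapunov's theorem, a linear change of coordinates makes $F+F^T\succ0$. Put $X=Fz$, so that $G^TX>0$ for $z\ne0$, and define
$$q(v)=\min_t|v-tX|^2,\qquad R(v,v)=\frac{(G^Tv)^2}{|z|^2}+Kq(v).$$
This metric is homogeneous of degree zero, hence conical. For every $K>0$ one has $G_R=Y$, where $Y=|z|^2X/(G^TX)$.

The flow $e^{tF}$ preserves the field $X$ and expands lengths exponentially. So $\mathcal L_Xq\succeq cq$ for some $c>0$. Since $X$ lies in the kernel of $q$, also $\mathcal L_Yq\succeq c'q$ for some $c'>0$.

The Lie derivative along $Y$ of the first term of $R$ does not depend on $K$. It is positive on $\ker q=\mathbb RY$, since its value at $Y$ is $\partial_Y|z|^2>0$. By compactness of the unit sphere, $\mathcal L_YR\succ0$ uniformly for large $K$. This is (M2). ∎

In particular, the theorem applies to nonconvex quadratic programs with constraints $Ax=b$ of full row rank whose Hessian is positive definite on $\ker A$. Their matrix $M$ is nonsymmetric. It has positive determinant, because adding a large multiple of $A^TA$ makes the Hessian positive definite without changing $\det M$.

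## 5 Conclusions and discussion

When a constraint is active, the plan of making the Lagrangian gradient strongly monotone through the metric fails for every continuous metric. Under a local error bound it succeeds on bounded sets with one arbitrarily small discontinuity. For monotone problems on polyhedra, that error bound is therefore equivalent to strong monotonicity in a nearly Euclidean conical geometry. The result includes nonlinear convex constraints, and linear programs whose Euclidean dynamics does not converge at all.

Theorems 3.4 and 3.6 are structural results and not algorithms. Their metrics use the solution, its critical cone and the Jacobian there, and the constant $c$ comes from a compactness argument. It remains open whether a formula based only on local residuals, as in Proposition 4.1, exists under inequality constraints. It also remains open whether a global error bound yields a global metric for every Lipschitz monotone map on a polyhedron.
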